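\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Id}{Id}
\newcommand{\kl}[2]{\KL(#1 \,\Vert\, #2)}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\psimp}{\Delta_n^+}

\title{A short proof of the topological guarantee for transport based embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data set encoded as a positive stochastic matrix determines a potential
$\psi$ on the probability simplex, built from Kullback-Leibler divergences to
the rows. E.~Carlsson and J.~Carlsson showed that $\psi$ is $c$-convex, and
that its transport map $T$ condenses the super-level sets of $\psi$ without
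changing their homotopy type. We give a short, elementary proof of their
theorem in full. One identity, familiar from the EM algorithm, gives the
$c$-convexity and shows that the straight-line homotopy from the identity map
to $T$ descends to the image of $T$. All the homotopy equivalences follow at
once, through homotopies that do not depend on the level.
\end{abstract}

\section{Introduction}

When a noisy point cloud is replaced by a condensed model, one would like to
know that no topology has been created or lost. For Gaussian kernel density
estimators, E.~Carlsson and J.~Carlsson \cite{gauss} obtained such a guarantee
from Legendre duality, and E.~Carlsson and DePaul \cite{sphere} found a
counterpart on the sphere using optimal transport. The main theorem of
\cite{source} treats data given by a positive stochastic matrix, with the
Kullback-Leibler divergence as the cost. It identifies the transport map $T$ of
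a density-like potential $\psi$, and asserts that each super-level set $\PP(a)$
of $\psi$ is homotopy equivalent to two condensed shapes, $\QQ(a)$ and
$T(\PP(a))$.

The proof in \cite{source} obtains $c$-convexity from a Hessian calculation. It
then uses a family of rescaled costs, and a second potential attached to the
transposed matrix, to control two different paths from $p$ to $T(p)$. The
auxiliary space $T^{-1}\QQ(a)$ is compared with $\PP(a)$ by a deformation
retraction with a stopping time, and with $\QQ(a)$ through the contractibility
of the fibers of $T$. This last step calls for a theorem of Vietoris type, since
contractible fibers alone do not make a map an equivalence (consider a
continuous bijection $[0,1)\rightarrow S^1$). A further argument of the same
kind is indicated for $T(\PP(a))$.

Our proof needs none of these devices. It is enough to show that on each of the
three spaces, $T$ is homotopic to the identity. On $\PP(a)$ we use the segment
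$h_s(p)=(1-s)p+sT(p)$, and on both shapes we use its image,
\[
g_s(T(p))=T(h_s(p)).
\]
The main observation is that $g_s$ is well defined, although $T$ need not be
injective. This fact and all the required inequalities come from a single
identity, Lemma \ref{lem:identity}. The only topology involved is the
compactness of the closed simplex.

Several ingredients come from earlier work. Lemma \ref{lem:identity} is an
instance of the decomposition of the log-likelihood behind the EM algorithm
\cite{em}, and the Gaussian analog of $T$, the mean shift, was studied as an EM
step in \cite{meanshift}. The linearity property \eqref{eq:linear} is the one
that makes Bregman Voronoi diagrams into power diagrams \cite{voronoi}.
Uniqueness of $T$ is the usual twist argument \cite[Chapter 10]{villani}, as in
\cite{source}. The segment $h_s$, formula \eqref{eq:weights}, and the statement
of item \ref{item:beta} of Lemma \ref{lem:segment} appear in
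\cite[Lemma 5]{source} and its proof, with precursors in \cite{gauss,sphere}.
In \cite[Lemma 3]{gauss}, a deformation is carried through the transport map
after a reduction to the case where that map is injective. What we add is a
direct proof of item \ref{item:beta}, and the descent of $h_s$ with no
injectivity assumption. In a related direction, Zhang
\cite[Section 3.7]{zhang} compares the homotopy types of the sublevel sets of a
difference of convex functions with those of its Toland dual. Our proof does not
rely on any result of these papers.

Section \ref{sec:transport} recalls the construction and the theorem, and
Section \ref{sec:proofs} contains the proof.

\section{Transport construction}
\label{sec:transport}

Our conventions for $c$-convexity are those of \cite{source,villani}.

\begin{defn}
Given a cost $c:\mathcal{X}\times\mathcal{Y}\rightarrow\mathbb{R}$, a function
$\psi:\mathcal{X}\rightarrow\mathbb{R}$ is \emph{$c$-convex} if
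$\psi(x)=\sup_y(\zeta(y)-c(x,y))$ for some
$\zeta:\mathcal{Y}\rightarrow\mathbb{R}\cup\{-\infty\}$. Its \emph{conjugate} is
$\psi^c(y)=\inf_x(\psi(x)+c(x,y))$. A \emph{transport map} is a function
$T:\mathcal{X}\rightarrow\mathcal{Y}$ such that
\begin{equation}
\label{eq:transport}
\psi^c(T(x))=\psi(x)+c(x,T(x))\quad\text{for all }x\in\mathcal{X}.
\end{equation}
\end{defn}

Let $\Delta_n\subset\mathbb{R}^n$ be the closed probability simplex, and let
$\psimp$ consist of its points with positive coordinates. We write $[v]$ for a
positive vector $v$ divided by the sum of its entries, and take logarithms of
vectors entrywise. The theorem concerns $\mathcal{X}=\mathcal{Y}=\psimp$ and
\[
c(p,q)=\kl{p}{q}=\sum_{j=1}^n p_j\log(p_j/q_j).
\]
Fix coefficients $c_1,\ldots,c_m>0$ and an $m\times n$ matrix $(q_{ij})$ with
rows $q_{i\bullet}\in\psimp$. Define
\begin{align*}
\psi(p)&=\log\sum_{i=1}^m c_i\exp(-c(p,q_{i\bullet})), &
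u(p)&=\bigl[c_i\exp(-c(p,q_{i\bullet}))\bigr]_{i=1}^m,\\
T(p)&=\Bigl[\,\prod_{i=1}^m q_{ij}^{u_i(p)}\Bigr]_{j=1}^n, &
\beta(p)&=\psi(p)+c(p,T(p)),
\end{align*}
and for $a\in\mathbb{R}$ set
\[
\PP(a)=\{p\in\psimp:\psi(p)\geq a\},\qquad
\QQ(a)=\{T(p):p\in\psimp,\ \beta(p)\geq a\}.
\]

\begin{thm}[{\cite[Theorem 1]{source}}]
\label{thm:main}
With this notation, the following hold.
\begin{enumerate}
\item\label{item:cconv} The potential $\psi$ is $c$-convex, and $T$ is its
unique transport map.
\item\label{item:homotopy} For every $a\in\mathbb{R}$ we have
$T(\PP(a))\subset\QQ(a)\subset\PP(a)$. Each inclusion between two of these
spaces is a homotopy equivalence, with homotopy inverse the restriction of $T$.
\end{enumerate}
\end{thm}

The homotopies constructed below are the same for every $a$, so they give
equivalences of the three filtered families.

\section{Proof of Theorem \ref{thm:main}}
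\label{sec:proofs}

With the convention $0\log0=0$, the first argument of $c$ may lie in $\Delta_n$.
The formulas above then define $\psi,u,T,\beta$ as continuous functions on all
of $\Delta_n$, and $u,T$ still have positive entries. We use the standard facts
that $\kl{p}{q}$ is convex in $p$, is nonnegative, and vanishes exactly when
$p=q$. We also use that a difference of two costs is linear:
\begin{equation}
\label{eq:linear}
c(x,q)-c(x,r)=x\cdot(\log r-\log q).
\end{equation}

\subsection{Proof of c-convexity}

\begin{lemma}
\label{lem:identity}
For all $p,x\in\Delta_n$ we have
\begin{equation}
\label{eq:identity}
\psi(x)+c(x,T(p))=\beta(p)+\kl{u(p)}{u(x)}\geq\beta(p).
\end{equation}
\end{lemma}

\begin{proof}
Let $q=T(p)$. For every $i$ we have
$\psi(x)=\log c_i-\log u_i(x)-c(x,q_{i\bullet})$, and so by \eqref{eq:linear},
\[
\psi(x)+c(x,q)=\log c_i-\log u_i(x)+x\cdot(\log q_{i\bullet}-\log q).
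\]
Subtracting the same equation at $x=p$ gives
\[
\psi(x)+c(x,q)-\beta(p)
=\log\frac{u_i(p)}{u_i(x)}+(x-p)\cdot(\log q_{i\bullet}-\log q).
\]
Now average over $i$ with the weights $u_i(p)$. The last term drops out, because
$\sum_i u_i(p)\log q_{i\bullet}-\log q$ is a multiple of $(1,\ldots,1)$ by the
definition of $T$, while the entries of $x-p$ sum to zero.
\end{proof}

\begin{cor}
\label{cor:cconv}
Item \ref{item:cconv} of Theorem \ref{thm:main} holds.
\end{cor}

\begin{proof}
Let $p\in\psimp$ and $q=T(p)$. By \eqref{eq:identity}, the point $p$ minimizes
$\psi+c(\cdot,q)$, which is condition \eqref{eq:transport}. The inequality
$\psi(p)\geq\psi^c(r)-c(p,r)$, true for every $r$ by the definition of $\psi^c$,
is therefore an equality at $r=q$. Hence $\psi$ is $c$-convex, with
$\zeta=\psi^c$.

If another transport map sends $p$ to $r$, then $p$ minimizes both of the smooth
functions $\psi+c(\cdot,q)$ and $\psi+c(\cdot,r)$ on the open simplex $\psimp$.
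It is thus a critical point of their difference \eqref{eq:linear}, so
$\log r-\log q$ is a multiple of $(1,\ldots,1)$. As $q$ and $r$ both sum to one,
$r=q$.
\end{proof}

\subsection{Proof of homotopy equivalence}

For $p\in\Delta_n$ and $0\leq s\leq1$, let $h_s(p)=(1-s)p+sT(p)$.

\begin{lemma}
\label{lem:segment}
For all such $p$ and $s$,
\begin{enumerate}
\item\label{item:psi} $\psi(h_s(p))\geq\psi(p)$;
\item\label{item:beta} $\beta(h_s(p))\geq\beta(p)$;
\item\label{item:descent} $T(h_s(p))$ depends only on $s$ and $T(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $s>0$. Write $q=T(p)$, $x=h_s(p)$ and $r=T(x)$.

For item \ref{item:psi}, convexity gives $c(x,q)\leq(1-s)c(p,q)\leq c(p,q)$.
Then by \eqref{eq:identity},
\[
\psi(x)\geq\beta(p)-c(x,q)\geq\beta(p)-c(p,q)=\psi(p).
\]

For item \ref{item:beta}, let $\delta=\beta(x)-\beta(p)$, and consider the
linear function $\ell=c(\cdot,r)-c(\cdot,q)$. By \eqref{eq:identity} we have
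$\beta(p)\leq\psi(x)+c(x,q)$ and $\beta(x)\leq\psi(p)+c(p,r)$, which say that
$\ell(x)\leq\delta\leq\ell(p)$. Since $\ell(q)=c(q,r)\geq0$,
\[
\delta\geq\ell(x)=(1-s)\ell(p)+s\ell(q)\geq(1-s)\delta,
\]
and so $\delta\geq0$.

For item \ref{item:descent}, suppose that also $T(p')=q$. Then
\eqref{eq:identity} reads
\[
\beta(p')-\beta(p)=\kl{u(p)}{u(p')}\geq0.
\]
By symmetry $\beta(p')=\beta(p)$, and hence $u(p')=u(p)$. Thus $q$ determines
$u(p)$. Next, canceling a common factor in the definition of $u$ gives
$u(y)=[c_i\exp(y\cdot\log q_{i\bullet})]_{i=1}^m$ for all $y\in\Delta_n$, so that
\begin{equation}
\label{eq:weights}
u(x)=\bigl[u_i(p)^{1-s}u_i(q)^s\bigr]_{i=1}^m.
\end{equation}
Therefore $q$ and $s$ determine $u(x)$, which determines $T(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Corollary \ref{cor:cconv}, only item \ref{item:homotopy} remains. The
inclusions follow from
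\[
\psi(p)\leq\beta(p)\leq\psi(T(p)),
\]
where the first inequality is $c\geq0$ and the second is \eqref{eq:identity} at
$x=T(p)$.

By item \ref{item:descent} of Lemma \ref{lem:segment}, the rule
\[
g_s(T(p))=T(h_s(p))
\]
defines maps $g_s:T(\Delta_n)\rightarrow T(\Delta_n)$, with $g_0=\Id$ and
$g_1=T$. Moreover, $g_s(q)$ is jointly continuous in $(q,s)$. Indeed, the
preimage of a closed set $C$ is the image under $T\times\Id$ of the compact set
$\{(p,s)\in\Delta_n\times[0,1]:T(h_s(p))\in C\}$, and so is closed.

Each $h_s$ maps $\psimp$ into itself. By item \ref{item:psi} of the lemma, $h_s$
maps $\PP(a)$ into itself, and so $g_s$ maps $T(\PP(a))$ into itself. By item
\ref{item:beta}, $g_s$ maps $\QQ(a)$ into itself. Thus for each of the three
spaces $A$, the map $T:A\rightarrow A$ is homotopic to the identity.

Finally, let $A\subset B$ be two of the three spaces. Then
$T(B)\subset T(\PP(a))\subset A$, so $T$ restricts to a map $B\rightarrow A$.
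Its two composites with the inclusion are $T:A\rightarrow A$ and
$T:B\rightarrow B$, and both are homotopic to the identity.
\end{proof}

\begin{thebibliography}{9}

\bibitem{voronoi}
J.-D. Boissonnat, F. Nielsen, and R. Nock.
Bregman Voronoi diagrams.
\emph{Discrete \& Computational Geometry}, 44:281--307, 2010.

\bibitem{gauss}
E. Carlsson and J. Carlsson.
Alpha shapes in kernel density estimation.
arXiv:2303.12213, version of May 2024.

\bibitem{source}
E. Carlsson and J. Carlsson.
Transport based embeddings with topological guarantees.
arXiv:2608.23762, 2026.

\bibitem{sphere}
E. Carlsson and G. DePaul.
Alpha shapes and optimal transport on the sphere.
arXiv:2412.04286, 2024.

\bibitem{meanshift}
M. \'A. Carreira-Perpi\~n\'an.
Gaussian mean-shift is an EM algorithm.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence},
29(5):767--776, 2007.

\bibitem{em}
A. P. Dempster, N. M. Laird, and D. B. Rubin.
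Maximum likelihood from incomplete data via the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B}, 39(1):1--38, 1977.

\bibitem{villani}
C. Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\bibitem{zhang}
D. Zhang.
Hidden critical and Morse equivalence behind duality, and interconnections among
hypergraph $p$-Laplacians, zonotope, eigenproblems and Cheeger constants.
arXiv:2606.27004, 2026.

\end{thebibliography}

\end{document}
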